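# Short proofs for the eigenvector certificates of the Orbit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

De Oliveira, Prevosto, Habermehl and Bensalem obtain certificates of non-reachability for the rational Orbit Problem from generalized left-eigenvectors. They also show that a closed semialgebraic invariant excludes any unreachable target when the matrix has integer coefficients. This paper gives short, self-contained proofs of these results, without Jordan normal forms, Kronecker's theorems or the dimension theory of semialgebraic sets. Two of the original statements fail on degenerate instances. We prove them for the restriction of the matrix to the span of the tail of the orbit, which suffices to treat every instance.

## 1 Introduction

A standard way to prove that a loop never reaches a state is to exhibit a set that contains the initial state, is preserved by the loop, and excludes the target. For a linear loop, left-eigenvectors are a natural source of such sets, because each iteration multiplies their value by a constant. The PILA method [4, 5] extends this idea to polynomials by letting the loop act on monomials, an operation called *elevation*.

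**The Kannan-Lipton Orbit Problem.** This problem asks whether $A^nX=Y$ for some $n\in\mathbb N$, where the matrix $A$ and the vectors $X,Y$ are rational. Kannan and Lipton [10] solved it in polynomial time. Fijalkow, Ohlmann, Ouaknine, Pouly and Worrell [8, 9] determined which negative instances have a semialgebraic invariant. De Oliveira, Prevosto, Habermehl and Bensalem [6] then expressed certificates through eigenvectors of elevations (their Theorems 1–3) and treated integer matrices (their Theorem 4). Other works study o-minimal [1], semilinear [7] and Presburger [11] invariants.

The closest earlier proofs are those of [6] and of [8], on which [6] depends. Table 1 shows what replaces each of their steps.

| Step | Proofs of [6] and [8] | This paper |
|---|---|---|
| Degenerate instances | Successive eliminations of variables or Jordan blocks | One restriction to a subspace |
| An eigenvalue off the unit circle | Spectrum of the elevation [6]; estimates along a Jordan block [8] | Three explicit polynomials |
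| Unit eigenvalues, not diagonalizable | Elevated Jordan form [6]; two inequalities and linear equations in Jordan coordinates [8] | One quadratic identity |
| Unit eigenvalues, diagonalizable: existence | Multiplicative relations and Kronecker's approximation theorem [8] | Averaging a polynomial |
| Unit eigenvalues, diagonalizable: non-existence | The same tools, and dimension via cell decomposition [8] | A point where the fewest polynomials vanish |
| Integer matrices | Kronecker's theorem on roots of unity [6] | A bounded subset of a lattice is finite |

■ **Table 1** Ingredients of the earlier proofs and of the present one.

Our theorems are numbered as in [6]. Assume that $Y$ is unreachable. Either a linear subspace already certifies this, or the instance can be *reduced*, so that $A$ is invertible and the orbit spans the space (Lemma 1). We prove the following.

- A reduced instance with an eigenvalue $\lambda$ off the unit circle is certified by an eigenvector of degree 2. Degree 1 suffices if $\lambda$ is real. If $|\det A|\ne1$, there is also a rational one whose degree is the dimension (Theorem 1).
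- A reduced, non-diagonalizable instance with eigenvalues of modulus 1 is certified by a generalized eigenvector of degree 2 (Theorem 2).
- A diagonalizable instance with eigenvalues of modulus 1 has an inductive semialgebraic certificate exactly when $Y$ is outside the closure of the orbit. A rational eigenvector of some elevation then provides one (Theorem 3).
- An instance with an integer matrix has a closed semialgebraic invariant (Theorem 4).

Theorems 1 and 2 are printed in [6] with no hypothesis excluding degenerate instances, and in that form they are false. Counterexamples are given at the end of Section 3.1. Theorems 3 and 4 need no such hypothesis. We do not reprove the complexity and size bounds of [8, 9].

Several ingredients are borrowed.

- Restricting to the span of an orbit goes back to [10].
- Property 1 is the basic observation of [5, 6], and the determinant in Theorem 1 is the classical Krylov determinant.
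- The quadratic form of Theorem 2 appears as a side condition in [8, Lemma 8]. Our point is that it suffices by itself.
- Approximation followed by averaging is the classical way to separate orbits of compact groups [12]. Blondel, Jeandel, Koiran and Portier [3] combine that separation result with recurrence and rational bases, as we do.
- The backward orbit of $Y$ is used in [8, Lemma 11]. Our replacement for dimension theory is a form of the known fact that a constructible set contains a dense open subset of its closure [2, Lemma 2.1].

All of these are proved below in the form needed. Beyond basic algebra and compactness, we use only the Weierstrass theorem: a continuous real function on a compact subset of $\mathbb R^d$ is a uniform limit of polynomials.

## 2 Setting

States are column vectors and linear forms are row vectors. A $\lambda$-*left-eigenvector* of a matrix $M$ is a row $\varphi\neq0$ with $\varphi M=\lambda\varphi$. If moreover $\psi M=\lambda\psi+\varphi$, then $\psi$ is a *generalized* left-eigenvector *linked* to $\varphi$. Eigenvalues and diagonalizability are understood over $\mathbb C$. Eigenvectors of rational matrices are chosen with algebraic coefficients, and real when $\lambda$ is real.

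▶ **Definition 1.** Let $\Psi_k(v)$ list the monomials of degree at most $k$ in the coordinates of $v$. The *elevation* $\Psi_k(A)$ of $A\in\mathcal M_d(\mathbb Q)$ is the rational matrix defined by $\Psi_k(A)\Psi_k(v)=\Psi_k(Av)$.

We identify a row $e$ with the polynomial $q(v)=e\,\Psi_k(v)$. The row $e\,\Psi_k(A)$ is then $q\circ A$. So a $\mu$-left-eigenvector of $\Psi_k(A)$ is just a nonzero polynomial of degree at most $k$ with $q\circ A=\mu q$.

**The Orbit Problem.** An instance $\mathcal O(A,X,Y)$ consists of $A\in\mathcal M_d(\mathbb Q)$ and $X,Y\in\mathbb Q^d$. It is *negative* if $Y$ is not in the orbit $\{A^nX:n\geq0\}$.

▶ **Definition 2.** A *certificate* of a negative instance is a pair $(N,P)$, with $N\in\mathbb N$ and $P\subseteq\mathbb R^d$, such that $Y\notin P$ and $A^nX\in P$ for all $n\ge N$. It is *inductive* if $AP\subseteq P$. An *invariant* is the set of an inductive certificate of index $N=0$.

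A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities. As in [6, 8], we allow real algebraic coefficients, which define the same sets as integer ones. A real polynomial $q$ *provides a certificate* if the set of some inductive certificate is defined by a single comparison of $q$ or $|q|$ with a rational constant.

**Remarks.** An inductive certificate $(N,P)$ yields the invariant $\{A^nX:n<N\}\cup P$, which is closed if $P$ is closed and semialgebraic if $P$ is semialgebraic.

The formal definition in [6] does not ask for inductiveness. Requiring it strengthens the existence statements. It is also necessary for any non-existence statement, since otherwise $\mathbb R^d\setminus\{Y\}$ would always be a certificate set.

## 3 Certificates by explicit polynomials

### 3.1 The rational Orbit Problem

We follow the four cases of [6], with the first one enlarged to absorb every degeneracy.

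#### Case 1: null eigenvalues and other degenerate instances

▶ **Definition 3.** An instance is *reduced* if $A$ is invertible and $X,AX,\dots,A^{d-1}X$ form a basis.

In a reduced instance,

$$\varphi X\neq0\quad\text{for every left-eigenvector }\varphi\text{ of }A. \tag{1}$$

Otherwise $\varphi A^nX=\lambda^n\varphi X=0$ for all $n$, and $\varphi$ would vanish on a basis.

For an arbitrary instance, let $V$ be the real span of $\{A^nX:n\ge d\}$, and let $B$ be the restriction of $A$ to $V$.

▶ **Lemma 1.** *Let $\mathcal O(A,X,Y)$ be negative. If $Y\notin V$, then $(d,V)$ is an inductive certificate. If $Y\in V$, then $\mathcal O(B,A^dX,Y)$, written in a rational basis of $V$, is a negative reduced instance. It has an inductive semialgebraic certificate if and only if the original instance has one.*

**Proof.** The first claim is immediate. The spaces $V_j=\operatorname{span}\{A^nX:n\geq j\}$ satisfy $V_{j+1}=AV_j\subseteq V_j$. Their dimension drops at most $d$ times, and the sequence is constant from its first equality on. Hence $AV=V$, and $B$ is invertible.

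Once an iterate of $A^dX$ lies in the span of the preceding ones, so do all later iterates. The first $\dim V$ of them therefore form a rational basis of $V$.

Finally, an inductive certificate $(N,P)$ of the new instance gives $(N+d,P)$ for the original one. An inductive certificate $(N,P)$ of the original instance gives $(N,P\cap V)$ for the new one. ◀

The space $V$ is defined by rational linear equations, and its coordinates are rational linear forms. The passage back to $\mathbb R^d$ therefore preserves degrees, rationality and closedness.

#### Case 2: some eigenvalue has modulus different from 1

▶ **Property 1.** *Consider a negative instance and a real polynomial $q$ with $q\circ A=\mu q$, $|\mu|\notin\{0,1\}$ and $q(X)\neq0$. Then $q$ provides a certificate, whose set is closed if $|\mu|>1$.*

**Proof.** With $c$ rational, take

$$
P=\begin{cases}
\{v:|q(v)|\ge c\},\quad c>|q(Y)|, & \text{if } |\mu|>1,\\
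\{v:|q(v)|\le c\},\quad 0<c<|q(Y)|, & \text{if } |\mu|<1 \text{ and } q(Y)\neq0,\\
\{v:q(v)\neq0\}, & \text{if } |\mu|<1 \text{ and } q(Y)=0.
\end{cases}
$$

Each set is stable under $A$ and excludes $Y$. Since $|q(A^nX)|=|\mu|^n|q(X)|$, the orbit enters $P$ at the index $N=\max\bigl(0,\lceil \ln(c/|q(X)|)/\ln|\mu|\rceil\bigr)$ in the first two cases, and at $N=0$ in the third. ◀

▶ **Theorem 1.** *Let $\mathcal O(A,X,Y)$ be a negative reduced instance of dimension $d$, and let $\lambda$ be an eigenvalue of $A$ with $|\lambda|\ne1$. A certificate is provided by:*

1. *a real algebraic left-eigenvector of $A$, if $\lambda$ is real;*
2. *a real algebraic left-eigenvector of $\Psi_2(A)$, whether or not $\lambda$ is real;*
3. *a rational left-eigenvector of $\Psi_d(A)$, if $|\det A|\neq1$.*

*In items 1 and 2, the certificate set is closed if $|\lambda|>1$.*

**Proof.** Let $\varphi$ be a $\lambda$-left-eigenvector of $A$. Apply Property 1 to

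$$q(v)=\varphi v,\qquad q(v)=|\varphi v|^2,\qquad q(v)=\det(v,Av,\dots,A^{d-1}v)$$

respectively. The factors $\mu$ are $\lambda$, $|\lambda|^2$ and $\det A$, which are nonzero because $A$ is invertible. The first two polynomials are nonzero at $X$ by (1), and the third by Definition 3. ◀

**Remark.** Property 1 does not require a reduced instance, so it applies directly to the original matrix whenever $q(X)\ne0$. If $q(X)=0\ne q(Y)$, the set $\{q=0\}$ is an invariant.

**Example.** The map $A(x,y)=(2y,\,x+2y)$ has the irrational eigenvalues $1\pm\sqrt3$. The third polynomial is $q=x^2+2xy-2y^2$, and $q\circ A=-2q$. For $X=(1,0)$ and $Y=(1,1)$ we have $q(X)=q(Y)=1$, so $(1,\{|q|\ge2\})$ is a rational certificate.

#### Case 3: all eigenvalues have modulus 1 and the matrix is not diagonalizable

Here the geometric progression of Case 2 gives way to an arithmetic one.

▶ **Theorem 2.** *Let $\mathcal O(A,X,Y)$ be a negative reduced instance in which $A$ is not diagonalizable and all its eigenvalues have modulus 1. Then $\Psi_2(A)$ has a 1-left-eigenvector $e_0$ with $e_0(X)>0$ and a generalized left-eigenvector $e_1$ linked to it, both real algebraic, such that for every rational $c>e_1(Y)$,*

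$$N=\max\left(0,\left\lceil\frac{c-e_1(X)}{e_0(X)}\right\rceil\right),\qquad P=\{v:e_1(v)\ge c\}$$

*form a closed inductive certificate.*

**Proof.** The minimal polynomial of $A$ has a repeated root, so it can be written $(t-\lambda)^2g(t)$. By minimality, some row $\psi$ of $g(A)$ satisfies $\varphi:=\psi(A-\lambda I)\ne0$. Thus $\varphi A=\lambda\varphi$ and $\psi A=\lambda\psi+\varphi$. Put

$$e_0(v)=|\varphi v|^2,\qquad e_1(v)=\operatorname{Re}\bigl(\lambda\,(\psi v)\,\overline{\varphi v}\bigr).$$

Since $\lambda\bar\lambda=1$, we have $e_0(Av)=e_0(v)$ and

$$e_1(Av)=\operatorname{Re}\bigl((\lambda\,\psi v+\varphi v)\,\overline{\varphi v}\bigr)=e_1(v)+e_0(v).$$

As $e_0\ge0$ everywhere, $P$ is stable under $A$. It excludes $Y$ by the choice of $c$. Finally $e_1(A^nX)=e_1(X)+n\,e_0(X)$, and $e_0(X)>0$ by (1), so $A^nX\in P$ for $n\geq N$. ◀

**Example.** Let $R=\frac15\begin{pmatrix}4&-3\\3&4\end{pmatrix}$, a rotation by an irrational multiple of $\pi$. Example 3 of [8] is the map $(u,w)\mapsto(R(u+w),Rw)$ on $\mathbb R^2\times\mathbb R^2$. Each step preserves $\langle w,w\rangle$ and adds it to $\langle u,w\rangle$. If initially $w\neq0$, the single inequality $\langle u,w\rangle\ge c$, with $c$ large enough, certifies any given unreachable target.

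#### Case 4: all eigenvalues have modulus 1 and the matrix is diagonalizable

In this case the instance need not be reduced. Take a basis $\varphi_1,\dots,\varphi_d$ of left-eigenvectors and give $\mathbb R^d$ the norm $\|v\|=\max_i|\varphi_iv|$. Then $A$ is an isometry, so the closure $K$ of the orbit of $X$ is compact.

▶ **Lemma 2.** *For all $u,w\in K$ and $\varepsilon>0$, there are arbitrarily large $n$ with $\|A^nu-w\|<\varepsilon$. Moreover, $AK=K$.*

**Proof.** The orbit has a convergent subsequence, and $\|A^sX-A^tX\|=\|A^{s-t}X-X\|$. Hence $\|A^mX-X\|<\varepsilon/3$ for arbitrarily large $m$. Choose $A^iX$ and $A^jX$ at distance less than $\varepsilon/3$ from $u$ and $w$ respectively, and put $n=m+j-i$. Consecutive points in the list

$$A^nu,\quad A^{m+j}X,\quad A^jX,\quad w$$

are at distance less than $\varepsilon/3$, which proves the first claim. In particular the compact set $AK\subseteq K$ is dense in $K$, so it equals $K$. ◀

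▶ **Theorem 3.** *Let $\mathcal O(A,X,Y)$ be a negative instance in which $A$ is diagonalizable and all its eigenvalues have modulus 1. The following are equivalent:*

- *(a) $Y$ is not in the closure $K$ of the orbit;*
- *(b) for some $k$, a rational 1-left-eigenvector $q$ of $\Psi_k(A)$ satisfies $q(X)\ne q(Y)$;*
- *(c) there is an inductive semialgebraic certificate.*

*When they hold, $q$ provides the certificate $(0,\{v:q(v)=q(X)\})$.*

**Proof.** (a) ⇒ (b). Let $f(v)$ be the distance from $v$ to $K$. Then $f(X)=0$ and $\delta:=f(Y)>0$. Also $f\circ A=f$, because $A$ is an isometry and $AK=K$.

Let $D$ be a closed ball of positive radius, centred at $0$ and containing $X$ and $Y$. By the Weierstrass theorem there is a polynomial $p$, of degree $k$ say, with $|p-f|\le\delta/3$ on $D$. Since $AD=D$, the averages

$$p_m=\frac1m\sum_{n=0}^{m-1}p\circ A^n$$

satisfy the same inequality. They are thus bounded in the finite-dimensional space of polynomials of degree at most $k$, normed by the supremum on $D$. Let $q$ be the limit of a subsequence. From $p_m\circ A-p_m=(p\circ A^m-p)/m\to0$ we get $q\circ A=q$, while

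$$q(X)\le\delta/3<2\delta/3\le q(Y).$$

The solutions of $q\circ A=q$ of degree at most $k$ form the left kernel of the rational matrix $\Psi_k(A)-I$. This kernel has a rational basis, and some member of that basis must also distinguish $X$ from $Y$.

(b) ⇒ (c). The set $\{v:q(v)=q(X)\}$ is stable, contains $X$ and excludes $Y$.

(c) ⇒ (a). Let $(N,P)$ be an inductive certificate, where membership in $P$ depends only on the signs of polynomials $h_1,\dots,h_s$. Choose $z\in K$ at which as few of the $h_i$ as possible vanish. Those that are nonzero at $z$ keep their signs on some set

$$U=\{v\in K:\|v-z\|<\varepsilon\},\qquad\varepsilon>0.$$

By the choice of $z$, all the others vanish throughout $U$. Hence $U$ is either contained in $P$ or disjoint from it. By Lemma 2, $U$ contains some $A^nX$ with $n\ge N$, so $U\subseteq P$.

Suppose that $Y\in K$. Lemma 2 gives $n\ge0$ with $\|z-A^{-n}Y\|=\|A^nz-Y\|<\varepsilon$, and also $A^{-n}Y\in K$. So $A^{-n}Y\in U\subseteq P$. Stability then gives $Y\in P$, a contradiction. ◀

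**Remark.** The last step uses stability only at rational points. The theorem therefore also holds when certificate sets are taken inside $\mathbb Q^d$, as in [6].

**Example.** Identify $\mathbb R^2$ with $\mathbb C$, and take $A=R\oplus R^2$, $X=(1,1)$ and $Y=(1,-1)$. The moduli $|\varphi_iv|$ used in the proof of [6, Theorem 3] agree at $X$ and $Y$. The cubic eigenvector $q(z,w)=\operatorname{Re}(z^2\bar w)$ takes the values $1$ and $-1$ there.

Every reduced instance falls under Case 2, 3 or 4. Together with Lemma 1, this settles all instances.

▶ **Corollary 1.** *A negative rational instance has no inductive semialgebraic certificate exactly when $B=A|_V$ is diagonalizable, all its eigenvalues have modulus 1, and $Y$ is in the closure of the orbit. In every other case, either $V$ is a certificate set, or a left-eigenvector or generalized left-eigenvector of an elevation of $B$ provides a certificate inside $V$.*

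**Why the reduction is needed.** Let $u=(1,0)$. Its orbit under $R$ is dense in the unit circle and misses $-u$. Take $A=C\oplus R$, $X=(0,u)$ and $Y=(0,-u)$. The choices

$$C=(2)\qquad\text{and}\qquad C=\begin{pmatrix}1&1\\0&1\end{pmatrix}$$

satisfy the printed hypotheses of Theorems 1 and 2 of [6] respectively. In both cases $B=R$, so no inductive semialgebraic certificate exists.

Dropping inductiveness does not help the eigenvectors used in those theorems. If $q\circ A=\mu q$ with $|\mu|\ne1$, the maximum of $|q|$ on the circle equals $|\mu|$ times itself, so $q$ vanishes there. Along the orbit, a generalized 1-eigenvector is a bounded polynomial in $n$, hence constant. By density it takes the same value at $Y$.

### 3.2 Closed invariants for the integer Orbit Problem

The instance $\mathcal O(R,u,-u)$ shows that a negative rational instance may have no semialgebraic invariant. For an integer matrix the orbit lies in a lattice, and this obstruction disappears.

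▶ **Theorem 4.** *Every negative instance $\mathcal O(A,X,Y)$ with $A\in\mathcal M_d(\mathbb Z)$ and $X,Y\in\mathbb Q^d$ has a closed semialgebraic invariant.*

**Proof.** It suffices to find a closed inductive semialgebraic certificate. By Lemma 1 we may assume that $Y\in V$ and consider the reduced instance, with matrix $B$.

The nonzero rational number $\det B$ is a product of eigenvalues of $A$, which are algebraic integers. It is therefore an integer, and $|\det B|\ge1$. So either some eigenvalue of $B$ has modulus greater than 1, or they all have modulus 1.

In the first case, Theorem 1 gives a closed certificate. In the second, Theorem 2 gives one unless $B$ is diagonalizable, in which case the orbit of $X$ is bounded. This orbit lies in $\frac1m\mathbb Z^d$, where $m$ is a common denominator of the coordinates of $X$. It is then finite, and is itself the required invariant. ◀

**Remark.** This proof does not use Lemma 2 or Theorem 3. The invariant it produces is the union of a finite set and at most one subset of $V$ defined by a single inequality of degree at most 2.

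## 4 Conclusion and future work

Once the matrix is restricted to the span of the tail of the orbit, no left-eigenvector vanishes at the initial state. The certificates of Cases 2 and 3 can then be written down and checked by a one-line identity. In the remaining case the matrix is an isometry, and recurrence and averaging give the exact condition for a certificate to exist.

The averaging argument gives no bound on the degree $k$ in Theorem 3. When $Y$ is outside the closure of the orbit, solving $q\circ A=q$ for $k=1,2,\dots$ does eventually find a certificate. The quantitative results of [8] rely on Masser's bound for multiplicative relations between algebraic numbers, and it would be interesting to know how much of them an elementary argument can recover.

## References

1. S. Almagor, D. Chistikov, J. Ouaknine and J. Worrell. O-minimal invariants for linear loops. In *ICALP 2018*. arXiv:1802.09263.
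2. J. An. Rigid geometric structures, isometric actions, and algebraic quotients. arXiv:1005.1423, 2010.
3. V. D. Blondel, E. Jeandel, P. Koiran and N. Portier. Decidable and undecidable problems about quantum automata. *SIAM Journal on Computing*, 34(6), 2005. arXiv:quant-ph/0304082.
4. S. de Oliveira, S. Bensalem and V. Prevosto. Polynomial invariants by linear algebra. In *ATVA 2016*, pages 479–494.
5. S. de Oliveira, S. Bensalem and V. Prevosto. Synthesizing invariants by solving solvable loops. In *ATVA 2017*, pages 327–343.
6. S. de Oliveira, V. Prevosto, P. Habermehl and S. Bensalem. Left-eigenvectors are certificates of the Orbit Problem. arXiv:1803.09511, March 2018.
7. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly and J. Worrell. On the Monniaux problem in abstract interpretation. arXiv:1907.08257, 2019.
8. N. Fijalkow, P. Ohlmann, J. Ouaknine, A. Pouly and J. Worrell. Semialgebraic invariant synthesis for the Kannan-Lipton Orbit Problem. In *STACS 2017*, LIPIcs 66, pages 29:1–29:13. Numbering follows arXiv:1701.02162.
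9. N. Fijalkow, P. Ohlmann, J. Ouaknine, A. Pouly and J. Worrell. Complete semialgebraic invariant synthesis for the Kannan-Lipton Orbit Problem. *Theory of Computing Systems*, 63(5), 2019.
10. R. Kannan and R. J. Lipton. Polynomial-time algorithm for the orbit problem. *Journal of the ACM*, 33(4):808–821, 1986.
11. E. Lefaucheux, J. Ouaknine, D. Purser and J. Worrell. Porous invariants. arXiv:2106.00662, 2021.
12. A. Onishchik and E. Vinberg. *Lie Groups and Algebraic Groups*. Springer, 1990.
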